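\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Stability conditions and transitions for planar\\[3pt] systems with two randomly switched modes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We consider the planar system $\dot x=A_{\sigma(t)}x$, where $\sigma$ is a two-state Markov chain. Outside the elementary triangular case we express its Lyapunov exponent through one hypergeometric function of coordinate invariants, taking a limit when an eigenvalue is repeated. This gives a necessary and sufficient condition for almost sure exponential stability.

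For Hurwitz $A_1,A_2$ we then ask how often stability can change when both jump rates are multiplied by a common factor. We prove that the destabilizing factors form an interval, possibly empty, in three cases: (a) all convex combinations are Hurwitz and neither matrix has two distinct real eigenvalues; (b) some convex combination has a positive eigenvalue and both matrices have real eigenvalues; (c) the two discriminants are equal and so are the two jump rates. The proof of (a) gives the unimodality of the exponent that was conjectured for the example of Lawley, Mattingly and Reed. The interval property fails in general: an open set of pairs of stable foci has at least three transitions.
\end{abstract}

\section{Introduction}

Let $A_1,A_2$ be real $2\times2$ matrices, and let $p_1,p_2>0$ satisfy $p_1+p_2=1$. We study the system
\begin{equation}\label{sys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x\in\R^2,
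\end{equation}
where $\sigma$ is the Markov chain on $\{1,2\}$ that leaves the state $i$ at rate $r/p_i$. Thus $p_i$ is the fraction of time spent in mode $i$, and $r>0$ is the \emph{switching rate}. The problem is to determine the values of $r$ for which \eqref{sys} is almost surely stable.

For arbitrary switching between Hurwitz matrices, the stability problem is settled by Balde, Boscain and Mason \cite{BBM} through four coordinate-invariant cases {\bf S1}--{\bf S4}. Instability occurs only in {\bf S2}, where a convex combination has a positive eigenvalue, and in {\bf S4}, where a worst trajectory may spiral outwards.

Both mechanisms can survive when the switching is random. Bena\"im, Le Borgne, Malrieu and Zitt \cite{BLMZ} showed that the first one destabilizes \eqref{sys} at high rates. Lawley, Mattingly and Reed \cite{LMR} found a pair of Jordan blocks, in case {\bf S4}, which is stable at low and high rates and unstable at some intermediate rate (see also \cite{Lag}). They obtained arbitrarily many transitions by letting the dimension grow. These constructions bound the number of transitions from below. For the two Jordan blocks, it is conjectured on numerical grounds in \cite{Mal} that the Lyapunov exponent first increases and then decreases with the rate.

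The aim of this paper is to bound the number of transitions from above. We first write the exponent in terms of the invariants of \cite{BBM} (Theorem~\ref{t-formula}). We then obtain the following description for Hurwitz pairs (Theorem~\ref{t-main}). We call the system \emph{balanced} if $p_1A_1$ and $p_2A_2$ have the same discriminant.

\begin{description}
\item[M1:] in cases {\bf S1} and {\bf S3} no rate is destabilizing. This is immediate from \cite{BBM}.
\item[M2:] in case {\bf S2}, if all eigenvalues are real or the system is balanced, the exponent increases with $r$. There is at most one transition.
\item[M3:] in case {\bf S4}, if neither matrix has two distinct real eigenvalues, the exponent has exactly one critical point, whatever $p_1,p_2$ are. There are at most two transitions. This is our main result, and it contains the conjecture just mentioned.
\item[M4:] in case {\bf S4}, if the system is balanced with distinct real eigenvalues, there are again at most two transitions.
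\end{description}

One might expect two transitions to be the maximum in the plane. We show that three can occur (Theorem~\ref{t-three}). We do not prove that three is the maximum; see Remark~\ref{r-open}.

The invariant measure of the angular process has long been known to be computable by quadratures, and explicit expressions for the exponent are found in \cite{AK,BLMZ,LMR}. Logarithmic derivatives of hypergeometric functions also describe a continuum limit of random matrix products \cite{CLTT}. What we need from Theorem~\ref{t-formula} is its invariant form and the Riccati equation that comes with it. Its proof borrows two classical ideas: analyticity of the exponent in the presence of an invariant cone \cite{Rue}, and subharmonicity \cite{CS}.

Cases {\bf M3} and {\bf M4} use a different argument. The exponent is a quotient of two Laplace transforms, and Descartes' rule of signs reduces the problem to an inequality for a flow on the circle. In case {\bf M3} we prove this inequality by comparing the flow with parabolic M\"obius maps.

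Section~\ref{s-stab} fixes the notions of stability, and Section~\ref{s-results} states the results. Section~\ref{s-normal} gives the normal forms, and the rest of Section~\ref{s-proofs} contains the proofs.

\subsection{Notions of stability}\label{s-stab}

Let $M(t)$ be the fundamental matrix of \eqref{sys}. The limit
$$\lambda(r)=\lim_{t\to\infty}t^{-1}\log\|M(t)\|$$
exists almost surely and is not random.

\begin{Definition}
The system \eqref{sys} is {\bf almost surely (exponentially) stable} if $\lambda(r)<0$. The rate $r$ is {\bf destabilizing} if $\lambda(r)>0$. A {\bf transition} is a change of sign of $r\mapsto\lambda(r)$, with $A_1,A_2,p_1,p_2$ fixed.
\end{Definition}

We use two results of Furstenberg and Kifer \cite{FK}. Consider products of independent copies of a random matrix $M$, with $\log\|M^{\pm1}\|$ integrable, and assume that no line is almost surely invariant under $M$.
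\begin{description}
\item[(FK1)] Every fixed nonzero vector almost surely grows at the rate given by the top exponent.
\item[(FK2)] The top exponent is continuous at the law of $M$, under weak convergence with uniformly integrable $\log\|M^{\pm1}\|$.
\end{description}

\section{Stability conditions for planar randomly switched systems}\label{s-results}

Following \cite{BBM}, we put $\delta_A=\tr(A)^2-4\det(A)$ and
$$\Gamma=\tfrac12\big(\tr(A_1)\tr(A_2)-\tr(A_1A_2)\big).$$
For a Hurwitz pair let $g=\sqrt{\det(A_1)\det(A_2)}$. Such a pair belongs to exactly one of the following cases \cite[Theorem 1]{BBM}:
$$
\begin{array}{ll}
{\bf S1}:\ \Gamma>-g,\ \tr(A_1A_2)>-2g;\qquad&{\bf S2}:\ \Gamma<-g;\\[2pt]
{\bf S3}:\ \Gamma=-g;&{\bf S4}:\ \Gamma>g,\ \tr(A_1A_2)\le-2g.
\end{array}
$$
A common quadratic Lyapunov function exists exactly in case {\bf S1} (see also \cite{SN}). This case contains all Hurwitz pairs with $\det[A_1,A_2]\ge0$ \cite[Corollary 1]{BBM}. In case {\bf S3} all trajectories are bounded.

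Let $\bar A=p_1A_1+p_2A_2$. We use the invariants
$$
d_i=\tfrac14p_i^2\,\delta_{A_i},\qquad z=p_1p_2\big(\tfrac14\tr(A_1)\tr(A_2)-\Gamma\big),
$$
$$
V=d_1+d_2+2z=\tfrac14\delta_{\bar A},\qquad D=z^2-d_1d_2=-\tfrac14(p_1p_2)^2\det[A_1,A_2].
$$
The system is balanced when $d_1=d_2$. Since also $z=p_1p_2\big(\frac12\tr(A_1A_2)-\frac14\tr(A_1)\tr(A_2)\big)$, we have
\begin{equation}\label{signs}
D>0,\ z>0\ \text{ in case {\bf S2}},\qquad D>0,\ z<0\ \text{ in case {\bf S4}}.
\end{equation}

Suppose that $d_1d_2D\ne0$. Choose square roots $u_i$ of $d_i$ with $\re u_i\ge0$. If both are imaginary, require also that $zu_1u_2>0$. Set
$$
a_i=\frac r{2u_i},\qquad \eta=\frac{z-u_1u_2}{z+u_1u_2},\qquad F={}_2F_1(a_1,a_2;1+a_1+a_2;\,\cdot\,),
$$
\begin{equation}\label{Omega}
\Omega=u_1+u_2+\frac{4u_1u_2}{r}\,\frac{\eta F'(\eta)}{F(\eta)} .
\end{equation}
Here $F$ is the principal branch on $\C\setminus[1,\infty)$. For $\eta>1$ we take its boundary value from either side. The remaining choices at most replace $\Omega$ by its complex conjugate.

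\subsection{Statement of the results}

\begin{Theorem}\label{t-formula}
Let $A_1,A_2$ be arbitrary real $2\times2$ matrices.
\begin{enumerate}
\item If $D=0$, then $\lambda(r)$ is the largest real part of an eigenvalue of $\bar A$.
\item If $d_1d_2D\neq0$, then $F(\eta)\ne0$ and
$$\lambda(r)=\tfrac12\tr(\bar A)+\re\Omega .$$
Hence \eqref{sys} is almost surely stable if and only if $2\re\Omega<-\tr(\bar A)$. As a function of $z$, the quantity $\Omega$ solves
\begin{equation}\label{ric}
2D\,\frac{\partial\Omega}{\partial z}=r\,(V-\Omega^2).
\end{equation}
\item If $D\ne0$ and $d_1d_2=0$, then $\lambda(r)$ is the limit of the preceding expression along nonzero values of $d_1,d_2$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{t-main}
Let $A_1,A_2$ be Hurwitz. Then $\lambda(r)<0$ for small $r$, and the following holds.
\begin{description}
\item[M1] In cases {\bf S1} and {\bf S3}, $\lambda(r)\le0$ for every $r$.
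\item[M2] In case {\bf S2}, assume $d_1,d_2\ge0$ or $d_1=d_2$. Then $\lambda$ is strictly increasing and tends to the largest eigenvalue of $\bar A$ as $r\to\infty$.
\item[M3] In case {\bf S4}, assume $d_1,d_2\le0$. Then there is $r_*>0$ such that $\lambda'>0$ on $(0,r_*)$ and $\lambda'<0$ on $(r_*,\infty)$. At both ends $\lambda$ tends to $\frac12\tr(\bar A)$.
\item[M4] In case {\bf S4}, assume $d_1=d_2>0$. Then $\lambda$ is negative for large $r$ and has at most two zeros, counted with multiplicity.
\end{description}
\end{Theorem}

All convex combinations of $A_1,A_2$ are Hurwitz exactly in cases {\bf S1} and {\bf S4}. The following statement is therefore immediate.

\begin{Corollary}
For Hurwitz $A_1,A_2$, the destabilizing rates form an interval, possibly empty or unbounded, under each of the following assumptions:
\begin{itemize}
\item[(a)] all convex combinations of $A_1,A_2$ are Hurwitz, and $\delta_{A_1},\delta_{A_2}\le0$;
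\item[(b)] some convex combination has a positive eigenvalue, and $\delta_{A_1},\delta_{A_2}\ge0$;
\item[(c)] the system is balanced, for instance $\delta_{A_1}=\delta_{A_2}$ and $p_1=p_2$.
\end{itemize}
\end{Corollary}

\begin{Theorem}\label{t-three}
If $A_1,A_2$ are Hurwitz and $d_1d_2\ne0$, then $\lambda$ has finitely many zeros. For $p_1=p_2$ there is a nonempty open set of Hurwitz pairs, with nonreal eigenvalues, that have at least three transitions.
\end{Theorem}

\begin{Remark}\rm
The example of \cite{LMR} is
$A_1=\left(\begin{smallmatrix}-\alpha&1\\0&-\alpha\end{smallmatrix}\right)$,
$A_2=\left(\begin{smallmatrix}-\alpha&0\\-1&-\alpha\end{smallmatrix}\right)$, with $p_1=p_2$. It belongs to {\bf M3} for small $\alpha>0$. Changing $\alpha$ only adds a constant to $\lambda$, so its exponent is unimodal for every $\alpha$.
\end{Remark}

\begin{Remark}\label{r-open}\rm
Theorem~\ref{t-main} leaves out two families of unbalanced systems: those in {\bf S2} where some mode has nonreal eigenvalues, and those in {\bf S4} where some mode has distinct real eigenvalues. Theorem~\ref{t-formula} decides their stability at each rate, but we have no uniform bound on their number of transitions. We expect the bound to be three in the first family and two in the second.
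\end{Remark}

\section{Proof of the main results}\label{s-proofs}

\subsection{Normal forms}\label{s-normal}

Put $X_i=p_i\big(A_i-\frac12\tr(A_i)\Id\big)$, so that $X_i^2=d_i\,\Id$ and $z=\frac12\tr(X_1X_2)$. Let $M_n$ be the product of $n$ independent copies of $e^{\tau_2X_2}e^{\tau_1X_1}$, where $\tau_1,\tau_2$ are independent exponential variables of rate $r$. A cycle of $\sigma$ has mean length $1/r$. Therefore
$$
\lambda(r)=\tfrac12\tr(\bar A)+\Lambda(r),\qquad \Lambda(r)=\lim_{n\to\infty}\frac rn\,\mathbb E\log\|M_n\|\ \ge0 .
$$
This defines $\Lambda$ for complex traceless matrices as well. Along $n=2^j$ the sequence is nonincreasing, so $\Lambda$ is upper semicontinuous and plurisubharmonic in $(X_1,X_2)$. Taking $n=1$ and using $\|e^{tX_i}\|\le C(1+t)e^{t\re\sqrt{d_i}}$, we get
\begin{equation}\label{slow}
\limsup_{r\to0}\Lambda(r)\le\re\sqrt{d_1}+\re\sqrt{d_2}.
\end{equation}
In particular a Hurwitz pair has $\lambda(r)<0$ for small $r$.

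We now switch between $X_1$ and $X_2$ with both rates equal to $r$. This process has exponent $\Lambda/2$. Let $f_i$ be the vector field induced by $X_i$ on the projective line, and let $\rho_i$ be the derivative of $\log|x|$ in mode $i$. Assume $D\neq0$, so that $X_1,X_2$ have no common eigenvector. Let $\pi_1,\pi_2$ be integrable densities, of any sign, satisfying
\begin{equation}\label{stat}
(f_1\pi_1)'=r(\pi_2-\pi_1)=-(f_2\pi_2)'
\end{equation}
in the sense of distributions. They define an invariant signed measure, whose positive and negative parts are invariant too. By (FK1) and the ergodic theorem,
\begin{equation}\label{FKf}
\Lambda\int(\pi_1+\pi_2)=2\int(\rho_1\pi_1+\rho_2\pi_2).
\end{equation}

\begin{Lemma}\label{l-normal}
Assume $D\ne0$.
\begin{enumerate}
\item If $d_1,d_2\ge0$ and $u_i=\sqrt{d_i}$, then in suitable coordinates
$$X_1=\begin{pmatrix}u_1&1\\0&-u_1\end{pmatrix},\qquad X_2=\begin{pmatrix}u_2&0\\c&-u_2\end{pmatrix},\qquad c=2(z-u_1u_2).$$
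\item If $V<0$, we may change coordinates and multiply $X_1,X_2,r$ by a common positive constant so that, writing $x=|x|(\cos\frac\theta2,\sin\frac\theta2)$,
$$f_1=c_0-q\cos\theta,\qquad f_2=1-f_1,\qquad \rho_i=-\tfrac12f_i',\qquad q>0.$$
If $d_1,d_2\le0$ and $z<0$, then $f_1,f_2\ge0$. If $d_1=d_2>0$, then $c_0=\frac12<q$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.} For the first form, take as a basis an eigenvector of $X_1$ for $u_1$ and an eigenvector of $X_2$ for $-u_2$, and rescale one of them.

For the second, make $X_1+X_2$ a counterclockwise rotation of angular speed $\frac12$, and then rotate the axes. We have $q\neq0$ because $X_1,X_2$ do not commute. One finds
$$4d_1=q^2-c_0^2,\qquad 4d_2=q^2-(1-c_0)^2,\qquad 4z=-q^2-c_0(1-c_0).$$
If $d_1,d_2\le0$, then $|c_0|\ge q$ and $|1-c_0|\ge q$. The condition $z<0$ then forces $0<c_0<1$, so $f_1,f_2\ge0$. The last assertion is clear from the same formulas.\fin

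\subsection{Proof of Theorem~\ref{t-formula}}

If $D=0$, the matrices are simultaneously triangularizable over $\C$. The law of large numbers, applied to the diagonal entries, gives the first statement.

If $D\ne0$, then $X_1,X_2$ are linearly independent, so the map $(X_1,X_2)\mapsto(d_1,d_2,z)$ is a submersion there. Nearby values of the invariants are thus realized by nearby real pairs, and the third statement follows from the second by (FK2). We begin the proof of the second statement with a special case.

\begin{Lemma}\label{l-real}
Let $d_1,d_2\ge0$ and $z>u_1u_2$. Then $\Lambda\ge u_1+u_2$, and $\Lambda$ solves \eqref{ric}. If moreover $d_1d_2\ne0$, then $\Lambda=\Omega$.
\end{Lemma}

\noindent{\bf Proof.} Use the first normal form, where now $c>0$, and the coordinate $\zeta=x_2/x_1$. Then $f_1=-\zeta(\zeta+2u_1)$ and $f_2=c-2u_2\zeta$. On the interval $0<\zeta<c/(2u_2)$, which is unbounded if $u_2=0$, let
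$$\Phi(\zeta)=\exp\Big(-r\int_1^\zeta\frac{ds}{f_1(s)}-r\int_0^\zeta\frac{ds}{f_2(s)}\Big).$$
This function vanishes at both ends. Hence $\pi_1=-\Phi/f_1$ and $\pi_2=\Phi/f_2$, extended by zero, solve \eqref{stat}. They have the same finite mass $I$.

Since $f_1\pi_1+f_2\pi_2=0$, we may replace $\log|x|$ by $\log|x_1|$ in \eqref{FKf}. Its derivatives in the two modes are $u_1+\zeta$ and $u_2$. Therefore
$$\Lambda=u_1+u_2+\frac JI,\qquad J=\int\zeta\,\pi_1\,d\zeta>0 .$$

Let $K=\int\Phi\,d\zeta/((\zeta+2u_1)f_2)$. The identities $c\,\partial_c\Phi=r\zeta\Phi/f_2$ and $f_2+2u_2(\zeta+2u_1)=c+4u_1u_2$ give
$$c\,\partial_cI=rK,\qquad c\,\partial_cJ=r(I-2u_1K),\qquad(c+4u_1u_2)K=J+2u_2I .$$
It follows that $c(c+4u_1u_2)\,\partial_c\Lambda=r\big(c+(u_1+u_2)^2-\Lambda^2\big)$, which is \eqref{ric}.

If $u_1u_2\neq0$, substitute $\zeta=ct/(2u_2)$ and put $W=c/(4u_1u_2)=\eta/(1-\eta)$. Euler's integral and Pfaff's transformation give
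$$
\frac JI=\frac c{2u_2}\,\frac{\int_0^1t^{a_1}(1-t)^{a_2}(1+Wt)^{-a_1-1}dt}{\int_0^1t^{a_1-1}(1-t)^{a_2}(1+Wt)^{-a_1-1}dt}
=\frac{r}{a_1a_2}\,\frac{\eta F'(\eta)}{F(\eta)} .
$$
This is \eqref{Omega}.\fin

\noindent{\it Complex pairs with an invariant disc.}
Let $\mathcal K$ be the set of complex traceless matrices whose projective vector field points strictly into the disc $|\zeta|\le1$ along its boundary. This set is open and convex. For $(X_1,X_2)\in\mathcal K^2$, start the process at $x=(1,0)$. Then $x_1$ never vanishes, and $\log x_1$ has a continuous determination whose derivative is bounded by $C(\|X_1\|+\|X_2\|)$. So the functions $\frac rn\mathbb E\log(M_n)_{11}$ are holomorphic on $\mathcal K^2$ and locally uniformly bounded.

Let $\widetilde\Omega$ be a subsequential limit of these functions. It is holomorphic, bounded on bounded sets, and real at real pairs. Since $M_n$ maps the closed disc into itself, all its entries are bounded by $2|(M_n)_{11}|$. Hence $\re\widetilde\Omega=\Lambda$.

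Each $X_i\in\mathcal K$ has an attracting fixed point inside the disc and a repelling one outside. The attracting point corresponds to an eigenvalue $u_i$ with $\re u_i>0$. Send the attracting and repelling points of $X_1$ to $0$ and $\infty$, and let $\zeta_+,\zeta_-$ be those of $X_2$. A direct computation gives $\eta=\zeta_+/\zeta_-$. The image of the disc is convex and contains $0$ and $\zeta_+$, but not $\zeta_-$. Hence $\eta\in\C\setminus[1,\infty)$.

Both sides of the identity
\begin{equation}\label{cont}
(\widetilde\Omega-u_1-u_2)\,F(\eta)=\frac{4u_1u_2}r\,\eta F'(\eta)
\end{equation}
are therefore holomorphic on $\mathcal K^2$. By Lemma~\ref{l-real} they agree at the real pairs with $0<\eta<1$. These form a nonempty open subset of the real pairs, as one sees by taking both matrices close to $\mathrm{diag}(1,-1)$. So \eqref{cont} holds throughout $\mathcal K^2$. By conjugation, the same conclusions hold for any disc of the Riemann sphere.

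\medskip\noindent{\it Real pairs.}
Let $X_1,X_2$ be real with $d_1d_2D\ne0$, and let $N=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $\varepsilon>0$, the fields of $X_i+i\varepsilon N$ point strictly into the disc $\im\zeta\ge0$. The function $t\mapsto\Lambda(X_1+tN,X_2+tN)$ is subharmonic on $\C$. A subharmonic function equals, at each point, its upper limit along any segment ending there \cite[Theorem 3.8.3]{Ran}. Hence $\Lambda(X_1,X_2)$ is the limit of $\re\widetilde\Omega$ along some sequence $\varepsilon\to0^+$.

Along a subsequence, $u_1,u_2,\widetilde\Omega,F(\eta)$ and $F'(\eta)$ converge, and \eqref{cont} passes to the limit. If both limits $u_i$ are imaginary, the limiting fixed points are nonreal and are still separated by the boundary of the disc. Then $\eta\notin[1,\infty)$, which is the convention $zu_1u_2>0$.

Finally, $\eta\notin\{0,1,\infty\}$ is a regular point of the hypergeometric equation, so $F$ and $F'$ do not vanish together there. By \eqref{cont}, $F(\eta)\ne0$, and therefore $\Lambda=\re\Omega$. For $y=\eta F'/F$ the hypergeometric equation reads
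$$\eta y'+y^2+(a_1+a_2)y=\frac{a_1a_2\,\eta}{1-\eta}.$$
Since $\eta\,\partial_\eta=\frac{D}{2u_1u_2}\partial_z$, this is \eqref{ric}.\fin

The Riccati equation also determines the behaviour at high rates.

\begin{Lemma}\label{l-fast}
Assume $V>0$. Assume also either that $d_1d_2D\ne0$ or that the hypotheses of Lemma~\ref{l-real} hold. Then
$$\Lambda(r)=\sqrt V-\frac{D}{rV}+o(1/r)\qquad(r\to\infty).$$
\end{Lemma}

\noindent{\bf Proof.} In the setting of Lemma~\ref{l-real} write $\Omega=\Lambda$. On a fixed interval around $z$ we have $V>0$, $D\neq0$ and $\re\Omega\ge0$. There $\xi=(\Omega-\sqrt V)/(\Omega+\sqrt V)$ satisfies $|\xi|\le1$ and
$$\partial_z\xi=-\frac{r\sqrt V}{D}\,\xi-\frac{1-\xi^2}{2V}.$$
Apply variation of constants, starting from the left end if $D>0$ and from the right end if $D<0$. This gives $\xi=O(1/r)$ locally uniformly inside the interval. Applying it again gives $r\xi\to-D/(2V^{3/2})$, which proves the lemma.\fin

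\subsection{Proof of Theorem~\ref{t-main}}

Stability for small $r$ follows from \eqref{slow}. Statement {\bf M1} holds because all trajectories are bounded in cases {\bf S1} and {\bf S3}.

\medskip\noindent{\bf Proof of M2.}
By \eqref{signs} we have $z>z_0:=\sqrt{d_1d_2}$. Fix $d_1,d_2$ and let $z$ vary in $(z_0,\infty)$. We claim that $\Lambda$ solves \eqref{ric} there, and that $\Lambda-\sqrt V\to0$ as $z\to z_0$. If $d_1,d_2\ge0$, this follows from Lemma~\ref{l-real} and from upper semicontinuity at $c=0$. If $d_1=d_2<0$, then $u_2=-u_1$ and $F$ has real coefficients. So $\Omega$ is real and tends to $0$ with $\eta$, as does $V$.

Suppose that a function $G$ tends to $0$ at $z_0$, and that $G'>0$ wherever $G\le0$. Then $G>0$. Indeed, if $G(z_1)\le0$, then $G$ would be negative and increasing on $(z_0,z_1)$. By \eqref{ric} this applies to $G=\sqrt V-\Lambda(r)$. Once we know that $0\le\Lambda<\sqrt V$, it also applies to $G=\Lambda(r')-\Lambda(r)$ for $r'>r$. Hence $\Lambda$ is strictly increasing in $r$. Its limit is given by Lemma~\ref{l-fast}.\fin

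In cases {\bf M3} and {\bf M4} we have $V<0$ by \eqref{signs}, and we use the second normal form. Let $w=f_1f_2$, and let $\phi_s$ be the flow of $\dot\theta=w(\theta)$ on $\R$. Define
$$
E(s)=\int_0^{2\pi}\sin(\phi_s\xi)\sin\xi\,d\xi,\qquad O(s)=-\int_0^{2\pi}\cos(\phi_s\xi)\sin\xi\,d\xi,
$$
\begin{equation}\label{nm}
n(s)=q^2\int_0^sE,\qquad m(s)=4\pi+2q^2\int_0^sO .
\end{equation}
Since $w$ is even, $E$ and $m$ are even, while $O$ and $n$ are odd. We write $\hat n,\hat m$ for the Laplace transforms.

\begin{Lemma}\label{l-laplace}
We have $\hat n(r)=\Lambda(r)\,\hat m(r)$. If $f_1,f_2\ge0$, then $m>0$. If $f_1,f_2>0$, then $n$ and $m$ have period $T=\int_0^{2\pi}d\theta/w$.
\end{Lemma}

\noindent{\bf Proof.} Let $g_i(s,\theta)=f_i(\phi_{-s}\theta)/f_i(\theta)$. We first check that $\int_0^{2\pi}|g_i|\,d\theta\le C(1+s)^2$. If the zeros of $f_i$ are simple, this follows from $|g_i|\le\min(e^{Cs},C/|f_i|)$. If $f_i$ has a double zero, then $|f_i|^{-1/2}$ has bounded derivative along the flow, and so $|g_i|\le C(1+s)^2$.

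Hence the functions $\pi_i=r\int_0^\infty e^{-rs}g_i\,ds$ are integrable. The function $P=f_1\pi_1=1-f_2\pi_2$ is continuous. Because $\partial_s(f_1\circ\phi_{-s})=-w\,\partial_\theta(f_1\circ\phi_{-s})$, it satisfies $wP'=r(f_1-P)$ away from the zeros of $w$. This is \eqref{stat}. Thus \eqref{FKf} gives $\hat n=\Lambda\hat m$ for the functions
$$n(s)=\int_0^{2\pi}f_1'\,(g_2-g_1)\,d\theta,\qquad m(s)=\int_0^{2\pi}(g_1+g_2)\,d\theta .$$
They satisfy $n(0)=0$, $m(0)=4\pi$ and
$$n'=\oint f_1'\,d(f_1\circ\phi_{-s})=q^2E,\qquad m'=2\oint f_1\,d(f_1\circ\phi_{-s})=2q^2O .$$
So they coincide with \eqref{nm}. The last two assertions can be read from the expressions in $g_1,g_2$.\fin

Since $n(0)=0$ and $m(0)>0$, the lemma shows that $\Lambda(r)\to0$ as $r\to\infty$. To count the solutions of $\Lambda(r)=\alpha$, where $\alpha>0$, we study
\begin{equation}\label{Calpha}
C_\alpha=n-\alpha m,\qquad C_\alpha(0)<0,\qquad C_\alpha'=q^2(E-2\alpha O).
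\end{equation}

We use Descartes' rule in the following form \cite[Part V]{PS}. Let $C\not\equiv0$ have polynomial growth on $[0,T)$, where $T\le\infty$. Suppose that $C\ge0$ on an interval $(s_1,s_2)$ and $C\le0$ elsewhere. Then $\int_0^Te^{-rs}C(s)\,ds$ has at most two zeros in $r>0$, counted with multiplicity. Indeed, the operator $(\partial_r+s_1)(\partial_r+s_2)$ turns it into a function without zeros, and Rolle's theorem applies. One factor suffices if $s_2=\infty$.

Call an increasing diffeomorphism $\psi$ of $\R$ \emph{reversible} if $\psi(\xi+2\pi)=\psi(\xi)+2\pi$ and $\psi(-\psi(\xi))=-\xi$. Its graph consists of the points
$$(\xi,\theta)=(\mu-\nu(\mu),\ \mu+\nu(\mu)),$$
where $\nu$ is an even $2\pi$-periodic function, which we call the \emph{profile} of $\psi$. Each $\phi_s$ is reversible, and we denote its profile by $\nu_s$. Define $E[\nu]$ and $O[\nu]$ by putting $\psi$ in place of $\phi_s$ in the definitions of $E$ and $O$. Changing variable to $\mu$, using parity and integrating by parts, we obtain
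\begin{equation}\label{EO}
E[\nu]=\int_0^\pi\cos2\nu\,d\mu,\qquad O[\nu]=\int_0^\pi(\sin2\nu-2\nu\cos2\mu)\,d\mu .
\end{equation}
The next lemma is the main step in the proof of {\bf M3}.

\begin{Lemma}\label{l-key}
Let $w>0$ be a concave polynomial of degree at most two in $\cos\theta$, and let $T=\int_0^{2\pi}d\theta/w$. On $(0,T/2)$ we have $O>0$, and $(E/O)'\le0$ wherever $E>0$.
\end{Lemma}

\noindent{\bf Proof.} Fix $s\in(0,T/2)$. By parity,
$$O(s)=\int_0^\pi\big(\cos(\phi_{-s}\xi)-\cos(\phi_s\xi)\big)\sin\xi\,d\xi .$$
Write $\xi=\phi_t(0)$ with $0<t<T/2$. The function $\cos\phi_t(0)$ decreases strictly with the distance from $t$ to $T\mathbb Z$, and this distance is smaller for $t-s$ than for $t+s$. Hence $O(s)>0$.

A translation of $\theta$ by $\pi$ leaves $E$ and $O$ unchanged, so we may assume that $w(0)\ge w(\pi)$. The profile is determined by
$$\int_{\mu-\nu_s(\mu)}^{\mu+\nu_s(\mu)}\frac{d\theta}{w}=s ,$$
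so $0<\nu_s<\pi$ and $\partial_s\nu_s>0$. Below we take $0\le\mu\le\pi$ and write $\xi=\mu-\nu$, $\theta=\mu+\nu$. Note that $\cos\xi-\cos\theta=2\sin\mu\sin\nu\ge0$.

\medskip\noindent{\it Step 1: an upper barrier.}
Let $0<\varphi\le\pi/2$ and $b=\cot\varphi$. By \eqref{EO}, the integrand of $E-bO$ has $\nu$-derivative $-2k$, where
$$k=\sin2\nu+b(\cos2\nu-\cos2\mu)=\frac{\cos(2\nu-\varphi)-\cos\varphi\cos2\mu}{\sin\varphi}.$$
Thus $k\ge0$ for $0\le\nu\le Z_\varphi(\mu)$, where
$$Z_\varphi(\mu)=\tfrac12\big(\varphi+\arccos(\cos\varphi\cos2\mu)\big).$$
We have $|Z_\varphi'|<1$, $Z_\varphi(0)=Z_\varphi(\pi)=\varphi$ and $Z_\varphi(\pi/2)=\pi/2$. We claim that
\begin{equation}\label{barrier}
\nu_s(0)\le\varphi\quad\Longrightarrow\quad\nu_s\le Z_\varphi\ \text{ on }[0,\pi].
\end{equation}
Let $S(\mu)$ be the time that the flow takes from $\mu-Z_\varphi(\mu)$ to $\mu+Z_\varphi(\mu)$. It suffices to prove that $S\ge S(0)$. We will use the identity
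\begin{equation}\label{odd}
w(t)-w(t+\pi)=(w(0)-w(\pi))\cos t .
\end{equation}
If $\varphi=\pi/2$, then $Z_\varphi\equiv\pi/2$, and \eqref{odd} shows that $S$ is nondecreasing.

Now let $\varphi<\pi/2$. On the graph of $Z_\varphi$, away from $\mu=\pi/2$, the equation $k=0$ reads $\cot\theta-\cot\xi=2b$. Hence $d\theta/\sin^2\theta=d\xi/\sin^2\xi$ along this graph, and $S'$ has the sign of $w(\xi)/\sin^2\xi-w(\theta)/\sin^2\theta$. We have
$$
\frac{w(t)}{\sin^2t}=\frac{w(0)}{2(1-\cos t)}+\frac{w(\pi)}{2(1+\cos t)}+\text{const},
$$
$$(1\pm\cos\theta)(1\pm\cos\xi)=(\cos\mu\pm\cos\nu)^2 .$$
So for $0<\mu<\pi$, $\mu\neq\pi/2$, the derivative $S'$ has the sign of
$$w(0)(1+\chi)^2-w(\pi)(1-\chi)^2,\qquad \chi=\frac{\cos Z_\varphi(\mu)}{\cos\mu}.$$
The equation $k=0$ also gives $\chi^{-2}=1+b^{-1}\tan Z_\varphi$. Since $Z_\varphi$ increases on $[0,\pi/2]$ and decreases on $[\pi/2,\pi]$, the function $\chi$ is decreasing, with values in $(-1,1)$. Hence $S'$ can change sign only from $+$ to $-$, and $S\ge\min(S(0),S(\pi))$. By \eqref{odd}, $S(\pi)\ge S(0)$. This proves \eqref{barrier}.

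\medskip\noindent{\it Step 2: parabolic profiles.}
Let
$$h(\mu,\nu)=\frac{\cos\mu+\cos\nu}{\sin\nu}=\frac2{\tan\frac\theta2-\tan\frac\xi2}.$$
For $0<\mu<\pi$, this function decreases from $+\infty$ to $-\infty$ as $\nu$ runs through $(0,\pi)$. Let $\ell_c(\mu)$ be the solution of $h(\mu,\nu)=c$.

Moving both $\xi$ and $\theta$ with the flow, we travel along the graph of $\nu_s$ with increasing $\mu$. During this motion
$$2\sin^2\nu\;\dot h=w(\xi)(1+\cos\theta)-w(\theta)(1+\cos\xi).$$
Since $w$ is positive and concave in $\cos\theta$, the ratio $w/(1+\cos\theta)$ is a decreasing function of $\cos\theta$. So $\dot h\le0$, that is,
\begin{equation}\label{mono}
\mu\mapsto h(\mu,\nu_s(\mu))\ \text{ is nonincreasing on }[0,\pi].
\end{equation}

For $c>0$, the function $\ell_c$ is the profile of the reversible map $\psi$ that fixes $\pi$ and satisfies $\tan\frac{\psi(\xi)}2=\tan\frac\xi2+\frac2c$. Then $e^{i\psi(\xi)}=B(e^{i\xi})$, where $B$ is an automorphism of the unit disc with $B'(0)=(1-i/c)^{-2}$. Comparing first Fourier coefficients gives
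\begin{equation}\label{par}
E[\ell_c]+i\,O[\ell_c]=\pi\,(1-i/c)^{-2}.
\end{equation}

\medskip\noindent{\it Step 3: if $\nu_s(0)>\pi/2$, then $E(s)\le0$.}
The flow takes time $T/2>s$ from $0$ to $\pi$, so $\nu_s(0)+\nu_s(\pi)<\pi$. Thus $\nu_s(\pi)<\pi/2$. Recall that $S$ is nondecreasing when $\varphi=\pi/2$. Hence there is $\mu_0\in(0,\pi)$ such that $\nu_s>\pi/2$ on $[0,\mu_0)$ and $\nu_s\le\pi/2$ on $[\mu_0,\pi]$.

Let $c=h(\mu_0,\pi/2)=\cos\mu_0$. By \eqref{mono},
$$\pi/2\le\nu_s\le\ell_c\ \text{ on }(0,\mu_0),\qquad \ell_c\le\nu_s\le\pi/2\ \text{ on }(\mu_0,\pi).$$
Therefore $E(s)\le\int_0^\pi\cos2\ell_c\,d\mu$. For $0<c<1$ this integral is negative by \eqref{par}. It is even in $c$, because $\ell_{-c}(\mu)=\pi-\ell_c(\pi-\mu)$. It vanishes for $c=0$, because $\ell_0(\mu)=\pi-\mu$. So $E(s)\le0$.

\medskip\noindent{\it Step 4: conclusion.}
Suppose that $E(s)>0$. By Step 3, $\varphi:=\nu_s(0)\le\pi/2$. Put $c=h(0,\varphi)=\cot(\varphi/2)$. Then \eqref{mono} and \eqref{barrier} give $\ell_c\le\nu_s\le Z_\varphi$. Since $k\ge0$ between these curves,
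$$E(s)-\cot\varphi\;O(s)\le E[\ell_c]-\cot\varphi\;O[\ell_c]=0 .$$
The last equality holds because the number \eqref{par} has argument $\varphi$.

We can therefore write $E(s)/O(s)=\cot\varphi_1$ with $\varphi\le\varphi_1<\pi/2$. Apply \eqref{barrier} with $\varphi_1$, and let $k$ correspond to $\varphi_1$. We obtain
$$O\,(E/O)'=E'-\cot\varphi_1\,O'=-2\int_0^\pi k(\mu,\nu_s)\,\partial_s\nu_s\,d\mu\le0 ,$$
which proves the lemma.\fin

\noindent{\bf Proof of M3.}
Assume first that $d_1,d_2<0$. Then $f_1,f_2>0$, and Lemma~\ref{l-key} applies to $w=f_1(1-f_1)$. It shows that for every $b\ge0$ the set $\{s\in(0,T/2):E>bO\}$ is an interval starting at $0$.

The function $n$ is odd and $T$-periodic, so $n(0)=n(T/2)=0$. The case $b=0$ then gives $n\ge0$ on $[0,T/2]$. Since $n(T-s)=-n(s)$, we have $n\le0$ on $[T/2,T]$. As $n'(0)=\pi q^2>0$, it also follows that $\hat n>0$.

Let $\alpha>0$. By \eqref{Calpha} and the case $b=2\alpha$, the function $C_\alpha$ is first increasing and then nonincreasing on $[0,T/2]$. It is negative on $[T/2,T]$. Hence $\{C_\alpha>0\}\cap[0,T]$ is an interval, possibly empty. Moreover
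$$(1-e^{-rT})\,\hat m(r)\,(\Lambda(r)-\alpha)=\int_0^Te^{-rs}C_\alpha(s)\,ds .$$
By Descartes' rule, $\Lambda-\alpha$ has at most two zeros, counted with multiplicity.

If $d_1d_2=0$, replace $f_i$ by $\varepsilon+(1-2\varepsilon)f_i$. As $\varepsilon\to0$, the period tends to infinity and the functions \eqref{nm} converge locally uniformly. In the limit $n\ge0$, and there are no $s_1<s_2<s_3$ with $C_\alpha(s_2)<0<\min(C_\alpha(s_1),C_\alpha(s_3))$. Descartes' rule with $T=\infty$ gives the same bound on the zeros.

In both situations $\Lambda=\hat n/\hat m$ is analytic and positive. It tends to $0$ as $r\to\infty$, and also as $r\to0$ by \eqref{slow}. So it has a critical point $r_*$. Any critical point $r_*$ is a double zero of $\Lambda-\Lambda(r_*)$, which therefore has no other zero. Hence $r_*$ is the strict global maximum of $\Lambda$, and there is no other critical point.\fin

\noindent{\bf Proof of M4.}
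By Lemma~\ref{l-normal}, $w=\frac{q^2}2(\kappa-\cos2\theta)$ with $\kappa=\frac1{2q^2}-1\in(-1,1)$. Fix $\xi$ with $w(\xi)\ne0$, and let $\theta=\phi_s\xi$. A direct computation shows that $H=(\kappa\cos2\nu-\cos2\mu)/\sin2\nu$ satisfies
$$\frac{dH}{ds}=-\frac{q^2}2\,(H^2-1+\kappa^2),\qquad H(0^+)=+\infty .$$
Hence $H$ does not depend on $\xi$, and it decreases to $\sqrt{1-\kappa^2}$.

Write $\kappa+iH=Re^{i\omega}$ with $0<\omega<\pi$. Then $R>1$, $R$ decreases with $s$, and $R\cos(2\nu_s+\omega)=\cos2\mu$. Since $\nu_s$ is continuous and vanishes at the zeros of $w$, we have $2\nu_s=\arccos(R^{-1}\cos2\mu)-\omega$. Substituting in \eqref{EO} gives
$$E=\frac HR\,I_1>0,\qquad \frac OE=\frac1H\Big(\kappa+\frac{I_2}{I_1}\Big),$$
where
$$I_1=\int_0^\pi\sqrt{1-\frac{\cos^22\mu}{R^2}}\;d\mu,\qquad I_2=\int_0^\pi R\arcsin\Big(\frac{\cos2\mu}R\Big)\cos2\mu\;d\mu .$$
As $s$ increases, $H$ and $I_1$ decrease, while $I_2>0$ increases. So $O/E$ is increasing wherever it is positive.

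Take $\alpha>0$ such that $\Lambda-\alpha$ is the exponent $\lambda$ in the rescaled time. By \eqref{Calpha}, $C_\alpha'$ can change sign only from $+$ to $-$. Thus $\{C_\alpha>0\}$ is an interval, and $\hat C_\alpha=(\Lambda-\alpha)\hat m$ has at most two zeros, counted with multiplicity. The function $\Lambda$ is analytic by Theorem~\ref{t-formula}, so the same bound holds for $\Lambda-\alpha$. Finally $\lambda(r)<0$ for large $r$, because $\Lambda(r)\to0$.\fin

\subsection{Proof of Theorem~\ref{t-three}}

Let $A_1,A_2$ be Hurwitz with $d_1d_2\ne0$. If $D=0$, the pair is in case {\bf S1} and $\lambda<0$. Otherwise $\lambda$ is analytic on $(0,\infty)$ by Theorem~\ref{t-formula}, and it is negative near $0$. If $V>0$, Lemma~\ref{l-fast} shows that $\lambda(r)\ne0$ for large $r$.

If $V\le0$, then $\bar A$ is Hurwitz. By \cite[Theorem 2.4]{LMR}, a Hurwitz average implies that solutions tend to zero almost surely for large $r$. Applying this to $A_i+\varepsilon\,\Id$ with $\varepsilon>0$ small, we get $\lambda(r)\le-\varepsilon$ for large $r$. In all cases the zeros of $\lambda$ are finite in number.

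For the second statement take $p_1=p_2=\frac12$ and $A_i=2X_i-\alpha\,\Id$, where
$$X_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&-2t\\2/t&0\end{pmatrix},\qquad t>1 .$$
Then $d_1=-1$, $d_2=-4$, $z=t+1/t$, $V=2z-5$ and $\lambda=\Lambda-\alpha$. With $u_1=i$ and $u_2=-2i$, we have $\Omega\to-i$ as $z\to2$.

We claim that $\Lambda(1)>0$ at $z=5/2$, where $V=0$. Otherwise the nonnegative function $z\mapsto\re\Omega$ would have a zero minimum there. The real part of \eqref{ric} would then give $\Omega=0$ at that point. By uniqueness for \eqref{ric}, $\Omega$ would be real for all $z>2$, contradicting its limit $-i$.

By continuity we can fix $z$ slightly larger than $5/2$ such that $0<\sqrt V<\Lambda(1)$. Since $D>0$, Lemma~\ref{l-fast} shows that $\Lambda(r)$ tends to $\sqrt V$ from below. Choose $r_1>1$ with $\Lambda(r_1)<\sqrt V$, and then choose $\alpha$ with $\Lambda(r_1)<\alpha<\sqrt V$.

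Both matrices are then Hurwitz, with nonreal eigenvalues. The exponent $\lambda$ is negative for small $r$, positive at $r=1$, negative at $r=r_1$, and positive for large $r$. By (FK2), its signs at four such rates persist under small perturbations of $A_1$ and $A_2$.\fin

\end{document}
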